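# The Price of Unaligned Data in Cost-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-regularized optimal transport (OT) learns a ground cost, typically a sparse or low-rank linear transform between two spaces, from two samples with no known correspondences. We determine how well such a cost generalizes, assuming only that the data are bounded. For every convex symmetric class of costs, we characterize the worst-case gap between training and test values in fused OT, up to one logarithm, through the fat-shattering dimension of the cross-differences of the class. For the $\ell_1$ ball of transforms, with $n$ samples in dimension $d\ge n$, the gap has exact order $(\log d\,\log n/n)^{1/4}$, and the minimax excess risk has exact order $(\log d/n)^{1/3}$. Sparse transforms can therefore be learned in dimension exponential in a power of $n$, but no estimator reaches the rate $(\log d/n)^{1/2}$ available with aligned data. We deduce oracle inequalities and exact feature selection for the population problem, where the rank of the optimal transform replaces the ambient dimension.

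## 1 Introduction

Optimal transport matches two distributions once a ground cost is given. When the distributions describe different modalities, no natural cost is available. Building on Alvarez-Melis et al. (2019) and Paty and Cuturi (2020), Sebbouh, Cuturi and Peyré (2024) proposed to learn it together with the coupling:

$$\min_{M}\ \min_{\pi\in\Pi(\alpha,\beta)}\ -\int\langle Mx,y\rangle\,d\pi+\tfrac12\|M\|_F^2+\lambda g(M).\tag{1}$$

At $\lambda=0$ this is the inner-product Gromov-Wasserstein (GW) problem. Their algorithm, Prox-ROT, alternates an OT step with a proximal step, and handles the $\ell_1$, $\ell_{1,2}$ and nuclear norms. They argue that these penalties lower the effective dimension, and they observe gains when $n\ll d$. They prove no statistical guarantee.

**Does a learned cost generalize?** Training searches over all transforms and all $n!$ matchings, so it might create correlations that the populations cannot have. With aligned pairs the question is easy. The loss is linear in $M$, the largest deviation over the $\ell_1$ ball occurs at a vertex, and the rate is $\sqrt{\log d/n}$. Without pairs, the loss is the value of an assignment problem and this argument fails.

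**Bias or overfitting?** Empirical OT does not approach population OT at a useful speed, even on the $\ell_1$ ball. If $\alpha=\beta$ is uniform on $\{\pm1\}^d$ and $M=I/d$, the population value is $-1$, while the expected empirical value is at least $-\sqrt{2\log n/d}$. This bias affects a user who is handed $M$ as well. To isolate the error due to learning, we evaluate a cost by its *test value*, the expected cost of matching a fresh pair of samples. The test value always dominates the population value.

**Contributions.**

- We characterize the worst-case gap between training and test values for every convex symmetric class of costs, up to a factor $\log n$ (Theorem 3.2). For the three penalties above it is $n^{-1/4}$, up to logarithms.
- For the $\ell_1$ ball we find the exact order $(\log d\,\log n/n)^{1/4}$, both logarithms included (Theorem 3.4). This is also the exact accuracy to which cross-moments of empirical couplings can be reproduced by population couplings.
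- We show that the minimax excess risk of (1) over the $\ell_1$ ball is $(\log d/n)^{1/3}$, and that randomly rounding the empirical solution attains it (Theorem 4.1). For data in Euclidean balls, one subsampled Prox-ROT step gives $(\log n/n)^{1/3}$ for every convex penalty minimized at zero and every dimension (Theorem 4.2).
- We derive oracle inequalities, exact feature selection and dimension-free polynomial rates for the population problem (Section 5).

The closest results are those of Zhang et al. (2024), who obtain the rate $n^{-2/d}$ for quadratic GW when $d>4$, and Kato and Wang (2025), who prove it nearly minimax and extend the upper bound to penalized alignment. Kato and Wang also bound the two signs of the error separately. Hundrieser et al. (2023) give limit laws under estimated costs, and Li and Chen (2026) study divergence-regularized GW. These works compare empirical with population values and do not exploit sparsity of the transform. Andrade et al. (2024) prove support recovery for $\ell_1$-penalized costs from *aligned* pairs, with constants exponential in the inverse entropic regularization. Bleistein et al. (2026) study the fairness of a learned cost on new samples. Niles-Weed and Rigollet (2022) exploit low-dimensional structure within one space, and Han et al. (2023) recover a permutation of Gaussian features.

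Our upper bounds combine concavity in the cost with classical tools: ghost samples (Vapnik and Chervonenkis, 1971), Maurey's sampling method (Pisier, 1981; Schapire et al., 1998) and compression (Littlestone and Warmuth, 1986). The main new ingredient is the construction in Section 2.2, from which all the matching lower bounds follow.

**Notations.** We observe independent samples $X_1,\dots,X_n\sim\alpha$ and $Y_1,\dots,Y_n\sim\beta$ in Polish spaces, with empirical measures $\alpha_n,\beta_n$. For a bounded Borel cost $c$ and $\varepsilon\ge0$,

$$\mathcal W^\varepsilon_c(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta).$$

Euclidean data are padded with zeros to a common dimension $d$, and $n,d\ge2$. We write $c_M(x,y)=-\langle Mx,y\rangle$ and $C(\pi)=\int yx^\top d\pi$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $\|M\|_{1,2}$ is the sum of the column norms. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and "$n$ large" means larger than a universal constant. Suprema are assumed measurable.

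## 2 Cost-Regularized OT as a Learning Problem

A cost has a population value, a training value and a test value:

$$W_c=\mathcal W_c^\varepsilon(\alpha,\beta),\qquad \widehat W_c=\mathcal W_c^\varepsilon(\alpha_n,\beta_n),\qquad \overline W_c=\mathbb E\,\widehat W_c .$$

The last is the minibatch OT value of Fatras et al. (2020). It is a deterministic function of $c$, which we then evaluate at the learned cost. We abbreviate the subscript $c_M$ to $M$.

**Problem 2.1.** Let $R(M)=\frac12\|M\|_F^2+\lambda g(M)$. Define $J$, $\widehat J$ and $\overline J$ by adding $R(M)$ to $W_M$, $\widehat W_M$ and $\overline W_M$. In the worst case over $(\alpha,\beta)$:

1. How large is $\sup_c|\widehat W_c-\overline W_c|$ over a class of costs?
2. How small can an estimator $\widehat M$ make $\mathbb E\,\overline J(\widehat M)-\min\overline J$?

The following facts are standard. For the concentration in (b), see Weed and Bach (2019).

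**Lemma 2.2.** Consider costs bounded in absolute value by $B$.

(a) $\widehat W_c$ is concave in $c$, and 1-Lipschitz for the maximum norm on the pairs $(X_i,Y_j)$.

(b) Replacing one sample point changes $\widehat W_c$ by at most $2B/n$. Hence $\widehat W_c-\overline W_c$ is sub-Gaussian with variance proxy $2B^2/n$.

(c) $W_c\le\overline W_c$.

### 2.1 Variants

**Entropic regularization.** The upper bounds of Sections 3 and 4 hold for every $\varepsilon\ge0$, with the same constants. Lower bounds are stated for $\varepsilon=0$. Since $0\le\widehat W^\varepsilon_c-\widehat W^0_c\le\varepsilon\log n$ and $W^\varepsilon_c\ge W_c^0$, they persist while $\varepsilon\log n$ is below a small multiple of the rate.

**Fused problems.** As in Sebbouh et al. (2024), points may carry side information, and a known cost $\tilde c$ with $|\tilde c|\le1$ may be added to the learned one. We call this the fused setting. Unless it is mentioned, $\tilde c=0$.

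### 2.2 Amplifying a small change of cost

**Definition 2.3 (Spider).** The spider with $k$ legs of length $L$ has:

- a root $o$, and vertices $v_{i,s}$ for $i\in[k]$ and $s\in[L]$, with the convention $v_{i,0}=o$;
- ordinary edges $w_{i,s}$ joining $v_{i,s-1}$ to $v_{i,s}$;
- a loop $w_{i,\circ}$ at each tip $v_{i,L}$.

Source points are vertices. Target points are edges, loops included. We call $(v,w)$ *incident*, written $v\sim w$, if $v$ is an endpoint of $w$.

Define depths by $|v_{i,s}|=2s$, $|w_{i,s}|=2s-1$ and $|w_{i,\circ}|=2L$. Define parities by $\omega(v_{i,s})=\omega(w_{i,s})=(-1)^s$ and $\omega(w_{i,\circ})=0$. For $\sigma\in\{\pm1\}^k$, set $f_\sigma(v)=\sigma_i|v|$ and $h_\sigma(w)=-\sigma_i|w|$ on leg $i$. Writing $i(w)$ for the leg of $w$, we have

$$\sigma_{i(w)}\,\omega(v)\omega(w)=f_\sigma(v)+h_\sigma(w)\qquad\text{whenever }v\sim w.\tag{2}$$

On other pairs the two sides differ by at most $5L$. A rank-one cost of size $1$ thus acts on incident pairs like potentials of size $L$.

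Let $\nu$ give mass $1/(2kL)$ to each ordinary edge and $1/(2k)$ to each loop. For $\theta\in[-\frac12,\frac12]^k$, define a coupling $\pi_\theta$ as follows. It sends each loop to its tip. It sends a fraction $(1+\theta_i)/2$ of $w_{i,s}$ to $v_{i,s}$, and the rest to $v_{i,s-1}$. Let $\mu_\theta$ be its vertex marginal. By (2),

$$\int f_\sigma\,d\mu_\theta+\int h_\sigma\,d\nu=\frac{\langle\sigma,\theta\rangle}{2k}.\tag{3}$$

**Lemma 2.4.** There is a universal $K_0\ge1$ with the following property. Let $k\ge2$, put $\rho=\sqrt{k/n}$ and $\kappa=\rho L$, and assume $\kappa\le1$. Draw $n$ points from each of $\mu_\theta$ and $\nu$, with empirical measures $\hat\mu,\hat\nu$.

(a) *Matching.* Give each sample point an independent uniform color in $\{\pm1\}^b$, where $b\ge0$. Give each leg a target in $\{\pm1\}^b$, which may depend on the uncolored samples. Call an incident pair *miscolored* if the coordinatewise product of its colors is not the target of its leg. Some perfect matching of the samples has expected non-incident fraction at most $K_0\kappa^3\rho$, and expected miscolored fraction at most $2\kappa\sqrt{2^b/L}$.

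(b) *Fluctuation.*
$$\mathbb E\max_\sigma\Big[\int f_\sigma\,d(\mu_\theta-\hat\mu)+\int h_\sigma\,d(\nu-\hat\nu)\Big]\ge L\rho/K_0 .$$

(c) *Testing.* Let $k=Ht$ with $t\ge32$ even. There is a code $\mathcal T\subset\{\pm1\}^t$ of size at most $2^{t/2}$ and minimum Hamming distance at least $t/4$ such that the following holds. If $\sigma^\star$ is uniform on $\mathcal T^H$ and $\theta=\kappa\sigma^\star/4$, every estimator $\hat\sigma\in\mathcal T^H$ satisfies $\mathbb E\,\mathrm{Ham}(\hat\sigma,\sigma^\star)\ge k/8$.

The lemma explains our exponents. A class that can place an arbitrary sign of size $1/L$ on each leg overfits by $\rho$, provided $\rho\lesssim1/L$. Norm balls of transforms can do this with $k\asymp L^2$, which gives $n^{-1/4}$. If the transform must also pay $\|M\|_F^2\asymp k/L^2$, it can afford only $k\asymp L$, which gives $n^{-1/3}$.

## 3 Generalization of learned costs

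### 3.1 Arbitrary classes of costs

Optimal couplings depend on a cost only through its cross-differences (see McCann, 2014):

$$\Delta c(x,x',y,y')=c(x,y)-c(x',y)+c(x',y')-c(x,y').$$

**Definition 3.1.** Let $\mathcal C$ be a nonempty class of costs bounded by $1$. Let $\mathrm{fat}_\gamma$ be the supremum of the integers $k$ for which there are quadruples $q_1,\dots,q_k$ and reals $t_1,\dots,t_k$ with this property: for every $\sigma\in\{\pm1\}^k$, some $c\in\mathcal C$ has $\sigma_i(\Delta c(q_i)-t_i)\ge\gamma$ for all $i$. Set

$$\gamma_n=\sup\{\gamma\in(0,1]:1+\mathrm{fat}_\gamma\ge n\gamma^2\},\qquad G_n=\sup_{\alpha,\beta,\tilde c}\ \mathbb E\sup_{c\in\mathcal C}\big|\widehat W_{\tilde c+c}-\overline W_{\tilde c+c}\big|,$$

where the supremum defining $G_n$ is over all fused problems. Let $S_n$ be the same supremum restricted to $\tilde c=0$ and to one marginal being a Dirac mass.

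The quantity $S_n$ involves no transport. It is the usual worst-case deviation of empirical means over the sections $c(\cdot,y_0)$ or $c(x_0,\cdot)$, with $x_0$ or $y_0$ fixed.

**Theorem 3.2.** Every class satisfies $G_n\lesssim S_n+\gamma_n\log n$. If $\mathcal C$ is convex and $\mathcal C=-\mathcal C$, then also $G_n\gtrsim S_n+\gamma_n$.

If $\mathrm{fat}_\gamma\asymp\gamma^{-p}$, then $\gamma_n$ has order $n^{-1/(2+p)}$. Empirical means over a class with the same profile converge at rate $n^{-1/\max(2,p)}$, up to logarithms, by chaining. The theorem shows that this gain is lost for every such class of transport costs.

**Corollary 3.3.** Let $d\ge\sqrt n$. Let $\mathcal C=\{c_M:\|M\|\le1\}$ in one of these settings:

- the $\ell_1$ norm, with $\|x\|_\infty,\|y\|_\infty\le1$;
- the $\ell_{1,2}$ norm, with $\|x\|_\infty,\|y\|_2\le1$;
- the nuclear or Frobenius norm, with $\|x\|_2,\|y\|_2\le1$.

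Then $n^{-1/4}\lesssim G_n\lesssim n^{-1/4}(\log d)^{1/4}\log n$. In the last setting the factor involving $d$ can be dropped.

### 3.2 Sparse transforms

For the $\ell_1$ ball $\mathcal B=\{\|M\|_1\le1\}$ we close the logarithmic gap, and the lower bound needs no fused cost. Put

$$\delta_n=\Big(\frac{\log d\,\log n}{n}\Big)^{1/4}.$$

**Theorem 3.4.** There is a universal $K_1$ such that, for all $\alpha,\beta$ on $[-1,1]^d$,

$$\sup_{M\in\mathcal B}|\widehat W_M-\overline W_M|\le K_1\delta_n,$$

both in expectation and with probability at least $1-e^{-\sqrt n}$. Conversely, if $n$ is large and $n\le d\le e^{\sqrt n}$, there are $\alpha,\beta$ on $[-1,1]^d$ with

$$\mathbb E\sup_{M\in\mathcal B}(\overline W_M-\widehat W_M)\ \ge\ \mathbb E\sup_{M\in\mathcal B}(W_M-\widehat W_M)\ \gtrsim\ \delta_n .$$

By Lemma 2.2(b), the deviation over the vertices of $\mathcal B$ is only $O(\sqrt{\log d/n})$. Passing to the convex hull is free with aligned data. Here it halves the exponent.

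**Corollary 3.5.** With probability at least $1-e^{-\sqrt n}$, for every $\hat\pi\in\Pi(\alpha_n,\beta_n)$ there is $\pi\in\Pi(\alpha,\beta)$ with $\|C(\hat\pi)-C(\pi)\|_\infty\le K_1\delta_n$. The order $\delta_n$ is optimal in the range of Theorem 3.4.

*Proof.* Take $\varepsilon=0$. Then $-W_M$ and $-\widehat W_M$ are the support functions of the compact convex sets $\{C(\pi)\}$ and $\{C(\hat\pi)\}$. By duality,
$$\max_{\hat\pi}\min_\pi\|C(\hat\pi)-C(\pi)\|_\infty=\max_{M\in\mathcal B}(W_M-\widehat W_M).\qquad\square$$

The corollary applies to the output of any matching method, including every local solution returned by Prox-ROT.

## 4 Minimax rates for Prox-ROT

Concavity in the cost means that unbiased random perturbations of a transform do not increase its training value on average. This allows an estimator to beat the uniform rate.

### 4.1 Sparse transforms

Given $M\in\mathcal B$, draw independent matrices $A_1,\dots,A_m$. Each equals $\mathrm{sign}(M_{ij})e_ie_j^\top$ with probability $|M_{ij}|$, and $0$ with the remaining probability. We call their mean the *$m$-rounding* of $M$.

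**Theorem 4.1.** Let the data lie in $[-1,1]^d$ and let $g=\|\cdot\|_1$.

(i) Let $\lambda\ge0$ and $\log d\le n$. Let $\widehat M\in\mathcal B$ be any function of the data, and let $\check M$ be its $m$-rounding with $m=\lceil(n/\log d)^{1/3}\rceil$. Then
$$\mathbb E\,\overline J(\check M)-\mathbb E\,\widehat J(\widehat M)\lesssim(\log d/n)^{1/3}.$$

(ii) Let $\lambda\in[0,\frac15]$, let $n$ be large, and let $n\le d\le e^{\sqrt n}$. For every estimator $\widehat M\in\mathcal B$, possibly randomized, there are $\alpha,\beta$ with
$$\mathbb E\,J(\widehat M)-\min_{\mathcal B}\overline J\gtrsim(\log d/n)^{1/3}.$$

Consequently, in the range of (ii),

$$\inf_{\widehat M\in\mathcal B}\ \sup_{\alpha,\beta}\Big[\mathbb E\,\overline J(\widehat M)-\min_{\mathcal B}\overline J\Big]\asymp\Big(\frac{\log d}{n}\Big)^{1/3}.$$

*Proof of (i) and of the consequence.* Conditionally on the data,
$$\mathbb E\check M=\widehat M,\qquad \mathbb E\|\check M\|_1=\|\widehat M\|_1,\qquad \mathbb E\|\check M\|_F^2\le\|\widehat M\|_F^2+1/m.$$
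Concavity gives $\mathbb E\widehat J(\check M)\le\mathbb E\widehat J(\widehat M)+1/(2m)$. The matrix $\check M$ lies in a fixed subset of $\mathcal B$ of size at most $(2d^2+1)^m$. By Lemma 2.2(b), $\mathbb E(\overline J-\widehat J)(\check M)\lesssim\sqrt{m\log d/n}$. This proves (i).

If $\widehat M$ minimizes $\widehat J$ on $\mathcal B$, then $\mathbb E\widehat J(\widehat M)\le\min_{\mathcal B}\overline J$, which gives the minimax upper bound. The lower bound follows from (ii) and $J\le\overline J$. $\square$

Part (ii) is proved in Appendix C. It also bounds the population excess risk $\mathbb EJ(\widehat M)-\min_{\mathcal B}J$ from below. It charges the bias of empirical OT to the comparator and not to the learner, so that bias cannot explain the rate.

### 4.2 General convex penalties

**Theorem 4.2.** Let the data lie in Euclidean unit balls, and allow a fused cost.

(i) Let $\lambda\geq0$, and let $g$ be proper, closed, convex and minimized at $0$. Let $\widehat M$ be any function of the data, with optimal empirical plan $\hat\pi$. Draw $m=\lceil(n/\log n)^{1/3}\rceil$ independent pairs $(x_l,y_l)$ from $\hat\pi$, and set
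$$\check M=\mathrm{prox}_{\lambda g}\Big(\frac1m\sum_{l=1}^m y_lx_l^\top\Big).$$
Then, in every dimension, $\mathbb E\,\overline J(\check M)-\mathbb E\,\widehat J(\widehat M)\lesssim(\log n/n)^{1/3}$.

(ii) Let $g=0$, let $n$ be large, and let $d\ge n^{1/3}$. There is a fused cost such that every estimator satisfies $\mathbb E\,J(\widehat M)-\min\overline J\gtrsim n^{-1/3}$ for some $\alpha,\beta$.

The matrix $\check M$ is the Prox-ROT update computed from a minibatch of matched pairs. Part (ii) shows that its rate is optimal for fused inner-product GW, up to $(\log n)^{1/3}$.

## 5 Applications

We return to the population problem (1), with $\varepsilon=0$ and no fused cost. We write $J_\lambda$ to display the penalty level. Let $\varphi_r(n)$ equal $n^{-1/2}$ for $r\le3$, $n^{-1/2}\log n$ for $r=4$, and $n^{-2/r}$ for $r\ge5$. Below, $\mathsf K_r$ depends only on $r$.

### 5.1 Sparse transforms: oracle inequality and feature selection

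Let the data lie in $[-1,1]^d$, let $g=\|\cdot\|_1$, and put $\delta=K_1\delta_n$.

**Proposition 5.1.** With probability at least $1-e^{-\sqrt n}$, for all $\lambda\ge0$, every unconstrained minimizer $\widehat M$ of $\widehat J_{\lambda+\delta}$ satisfies

$$J_\lambda(\widehat M)\le\inf_{r\ge1}\ \inf_{\mathrm{rk}M\le r}\Big\{J_\lambda(M)+\big(2\delta+\mathsf K_r\varphi_r(n)\big)\|M\|_1\Big\}.$$

The estimator does not know the rank, and the ambient dimension enters only through $\log d$.

Next, let $\Phi_\lambda(C)=\frac12\sum_{i,j}(|C_{ij}|-\lambda)_+^2$, so that $\min J_\lambda=-\max_\pi\Phi_\lambda(C(\pi))$. Say that a set of entries $S$ has *margin* $\eta\in(0,\lambda]$ if every population coupling with $\Phi_{\lambda-\eta}(C(\pi))\ge-\min J_\lambda-\eta$ satisfies

$$|C_{ij}(\pi)|>\lambda+\eta\ \text{ on }S,\qquad|C_{ij}(\pi)|<\lambda-\eta\ \text{ off }S.$$

By compactness, $S$ has a positive margin whenever $\lambda>0$ and all optimal couplings satisfy these strict inequalities with $\eta=0$.

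**Proposition 5.2.** Let $M^\star$ minimize $J_\lambda$ and have rank at most $r$. Suppose its support $S$ has margin $\eta$. If $\delta\le\eta$ and $(\delta+\mathsf K_r\varphi_r(n))\|M^\star\|_1\le\eta$, then with probability at least $1-e^{-\sqrt n}$ every minimizer of $\widehat J_\lambda$ has support exactly $S$.

For fixed $r$, $\eta$ and $\|M^\star\|_1$, the features are thus selected exactly from $O(\log d\,\log\log d)$ unaligned samples.

### 5.2 Sparse and low-rank transforms: dimension-free rates

**Proposition 5.3.** Let the data lie in Euclidean unit balls. Let $g$ be the $\ell_1$, $\ell_{1,2}$ or nuclear norm, let $\lambda\in(0,1)$, and put $r=\lfloor\lambda^{-2}\rfloor$. Let $\check M$ be obtained from a minimizer of $\widehat J$ as in Theorem 4.2. In every dimension,

$$\mathbb E\big|\min\widehat J-\min J\big|+\big(\mathbb EJ(\check M)-\min J\big)\lesssim(\log n/n)^{1/3}+\mathsf K_r\varphi_r(n).$$

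Each of the three penalties therefore yields a polynomial rate independent of the dimension, with no structural assumption on $\alpha$ or $\beta$.

**Conclusion.** Structured transforms can be learned from unaligned data in very high dimension. Missing correspondences change the exponent from $1/2$ to $1/4$ for uniform guarantees, and to $1/3$ for the best estimator. These are worst-case rates, and particular distributions may be easier. The excess-risk upper bounds assume a global empirical minimizer. For other outputs, Theorems 4.1(i) and 4.2(i) add the optimization error. We leave open the remaining logarithmic gaps in Theorems 3.2 and 4.2, and the sharp dependence on $\varepsilon$ once it exceeds these rates.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44.

Alvarez-Melis, D., Jegelka, S., and Jaakkola, T. (2019). Towards optimal transport with global invariances. *AISTATS*.

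Andrade, F., Peyré, G., and Poon, C. (2024). Sparsistency for inverse optimal transport. arXiv:2310.05461.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bleistein, L., Dagréou, M., Andrade, F., Boudou, T., and Bellet, A. (2026). Optimal transport under group fairness constraints. arXiv:2601.07144.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.

Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*.

Han, Y., Rigollet, P., and Stepaniants, G. (2023). Covariance alignment: from maximum likelihood estimation to Gromov-Wasserstein. arXiv:2311.13595.

Hundrieser, S., Mordant, G., Weitkamp, C., and Munk, A. (2023). Empirical optimal transport under estimated costs: distributional limits and statistical applications. arXiv:2301.01287.

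Kato, K. and Wang, B. (2025). Convergence of empirical Gromov-Wasserstein distance. arXiv:2508.03985.

Li, P. and Chen, X. (2026). Quantitative stability and sample complexity for regularized Gromov-Wasserstein distance. arXiv:2610.14562.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.

McCann, R. (2014). A glimpse into the differential topology and geometry of optimal transport. *Discrete Contin. Dyn. Syst.*, 34.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Paty, F.-P. and Cuturi, M. (2020). Regularized optimal transport is ground cost adversarial. *ICML*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26.

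Sebbouh, O., Cuturi, M., and Peyré, G. (2024). Structured transforms across spaces with cost-regularized optimal transport. *AISTATS*. arXiv:2311.05788.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25.

Zhang, Z., Goldfeld, Z., Mroueh, Y., and Sriperumbudur, B. (2024). Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 52.

# Supplementary Material

In the lower bounds we define measures on abstract spaces and then map them to features. This does not change unregularized OT values for costs that depend only on the features, because every coupling of the image measures lifts to a coupling of the original ones.

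In each lower bound, $\kappa_0\le1/2$ is a small universal constant, fixed before $n$ is taken large. The terms $o(\cdot)$ are uniform in the allowed range of $d$.

## A Appendix for Section 2

### A.1 Proof of Lemma 2.2

We have

$$\widehat W_c=\min_P\sum_{i,j}P_{ij}\,c(X_i,Y_j)+\varepsilon\sum_{i,j}P_{ij}\log(n^2P_{ij}),\tag{4}$$

where $P\ge0$ has all row and column sums equal to $1/n$. This holds with repeated sample points too, since splitting mass evenly among copies is optimal.

Formula (4) gives (a) and the bounded differences in (b). McDiarmid's inequality gives the variance proxy.

For (c), let $\hat\pi$ be an optimal empirical plan. Then $\mathbb E\hat\pi\in\Pi(\alpha,\beta)$ and $\mathbb E[\alpha_n\otimes\beta_n]=\alpha\otimes\beta$. By joint convexity of KL, the objective at $\mathbb E\hat\pi$ is at most $\overline W_c$. $\square$

### A.2 Proof of Lemma 2.4

**Non-incident pairs.** Let $D$ be the smallest non-incident fraction of a perfect matching. By the deficiency form of Hall's theorem,

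$$D=\max_S\big[\hat\nu(S)-\hat\mu(N(S))\big],$$

where $S$ ranges over sets of edges and $N(S)$ is the set of their endpoints.

Consider the tree whose nodes are the vertices and edges of the spider, and whose links are the incident pairs. Define a signed measure $Z$ on its nodes, equal to $\hat\nu-\nu$ on edges and to $\mu_\theta-\hat\mu$ on vertices. Its total mass is zero.

Fix $S$, let $U=S\cup N(S)$, and suppose that $e$ links leave $U$. These are the incident pairs with $v\in N(S)$ and $w\notin S$. Each has $\pi_\theta$-mass at least $\eta=1/(8kL)$, and their total mass is $\mu_\theta(N(S))-\nu(S)$. Hence

$$\hat\nu(S)-\hat\mu(N(S))\le Z(U)-e\eta .$$

One of $U$ and $U^c$ avoids the root. That set is a union of at most $e$ disjoint intervals $I$ of legs, since each of its components has its own link toward the root. Using $|Z(U)|=|Z(U^c)|$ and $z-\eta\le z^4/\eta^3$ for $z\ge0$, we get

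$$\hat\nu(S)-\hat\mu(N(S))\le\eta^{-3}\sum_I Z(I)^4 .$$

A leg consists of $2L-1$ light nodes of mass $1/(2kL)$, followed by the tip and the loop, each of mass at most $1/k$. Choose $p$ with $2L\le2^p<4L$. For $0\le j\le p$, cut the light nodes into consecutive *level-$j$ blocks* of $2^{p-j}$ nodes, the last possibly shorter. Count the tip and the loop as two further blocks of level $0$.

Every interval is a disjoint union of blocks, with at most three per level. Hölder's inequality therefore gives, for every family of disjoint intervals,

$$\sum_I Z(I)^4\lesssim\sum_{j=0}^p2^{j/2}\sum_{B\text{ of level }j}Z(B)^4 .$$

There are at most $3k2^j$ blocks of level $j$. Each has mass at most $m_j=2^{1-j}/k$, and $nm_j\ge n/(2kL)\ge1/2$. The fourth moment of a binomial variable then gives $\mathbb EZ(B)^4\lesssim(m_j/n)^2$. Thus

$$\mathbb ED\lesssim(kL)^3\sum_j\frac{2^{j/2}\,k\,2^j\,4^{-j}}{k^2n^2}\lesssim\frac{k^2L^3}{n^2}=\kappa^3\rho .$$

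**Colors.** Choose a matching attaining $D$ without looking at colors. There are at most $3kL$ incident types $(v,w)$. Within a type used $n_j$ times, permute partners to hit the target as often as possible.

The number of misses is half the $\ell_1$ distance between two independent histograms of $n_j$ uniform colors. Its mean is at most $\sqrt{2^bn_j}$. By Cauchy–Schwarz, the expected miscolored fraction is at most $\sqrt{3\cdot2^bkL/n}\le2\kappa\sqrt{2^b/L}$. This proves (a).

**Fluctuation.** The maximum in (b) equals $\sum_i|T_i+T_i'|$, where $T_i$ and $T'_i$ are the centered contributions of leg $i$ from the edge sample and the vertex sample. They are independent, so $\mathbb E|T_i+T_i'|\ge\mathbb E|T_i|$.

The variable $T_i$ is the centered empirical mean of $|w|\mathbf 1\{i(w)=i\}$. This quantity lies in $[0,2L]$, equals $2L$ with probability $1/(2k)$, and vanishes with probability $1-1/k\ge1/2$. Since $n\ge k$,

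$$\mathbb ET_i^2\ge\frac{L^2}{kn},\qquad\mathbb ET_i^4\lesssim\frac{L^4}{(kn)^2}.$$

Hence $\mathbb E|T_i|\ge(\mathbb ET_i^2)^{3/2}(\mathbb ET_i^4)^{-1/2}\gtrsim L/\sqrt{kn}$. Summing over $i$ proves (b).

**Testing.** Greedy packing and Hoeffding's inequality give at least $e^{t/16}$ words $\tau'\in\{\pm1\}^{t/2}$ at mutual distance at least $t/8$. Let $\mathcal T$ consist of the words $(\tau',-\tau')$.

Then $\sum_i\theta_i=0$, so $\mu_\theta$ and $\mu_0$ differ only at the tips, by $\theta_i/(4kL)$. Each tip has $\mu_0$-mass at least $1/(2k)$. The mutual information between $\sigma^\star$ and the data is therefore at most

$$n\max_\theta\chi^2(\mu_\theta\|\mu_0)\le\frac{n\kappa^2}{128L^2}=\frac k{128}.$$

The $H$ words of $\sigma^\star$ are independent, so their individual mutual informations with the data sum to at most $k/128$. By Fano's inequality, the average probability of misidentifying a word is at least

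$$1-\frac{t/128+\log2}{t/16}\ge\frac12 .$$

Each such error costs at least $t/4$ coordinates. This proves (c). $\square$

## B Appendix for Section 3

### B.1 A covering bound

**Lemma B.1.** Consider a class of costs bounded by $B$. Suppose that on every grid of $2n$ source points by $2n$ target points, it is covered by $N$ maximum-norm balls of radius $\gamma$. Then

$$\mathbb E\sup_c|\widehat W_c-\overline W_c|\le2\gamma+4B\sqrt{\log(2N)/n}.$$

*Proof.* Let $\widehat W'_c$ be computed from independent copies $X_i',Y_j'$. By Jensen's inequality, the left side is at most $\mathbb E\sup_c|\widehat W_c-\widehat W_c'|$. Swap each $X_i$ with $X_i'$, and each $Y_j$ with $Y_j'$, by independent fair coins. This preserves the joint law.

Condition on the $4n$ points and take a cover of their grid, with centers clipped to $[-B,B]$. Formula (4) makes sense for each center. Replacing a cost by its center changes the difference by at most $2\gamma$.

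For a fixed center, the difference has mean zero, because reversing all coins changes its sign. Each of the $2n$ coins changes it by at most $4B/n$. McDiarmid's inequality and the sub-Gaussian maximal inequality finish the proof. $\square$

### B.2 Proof of Theorem 3.2

**Upper bound.** Fix $(x_0,y_0)$ and write

$$c(x,y)=c(x,y_0)+c(x_0,y)-c(x_0,y_0)+\Delta c(x,x_0,y,y_0).$$

The first three terms leave the transport problem as empirical means. They contribute at most $2S_n$.

We may assume $\gamma_n\le1/2$, since $G_n\le4$. Then $1+\mathrm{fat}_{2\gamma_n}<4n\gamma_n^2$. Also $\gamma_n\ge n^{-1/2}$.

We use the following bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). A class with values in $[-4,4]$ and fat-shattering dimension $F$ at scale $\gamma\le1$ has, on any $m$ points, a maximum-norm cover of radius $4\gamma$ and size $N$ with $\log N\lesssim(1+F)\log^2(2m/\gamma)$.

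Taking $m=4n^2$ and $\gamma=2\gamma_n$ gives $\log N\lesssim n\gamma_n^2\log^2n$. Apply Lemma B.1 to the costs $\tilde c(x,y)+\Delta c(x,x_0,y,y_0)$.

**Lower bound.** Clearly $G_n\ge S_n$. Taking $c=0$, and $\tilde c$ equal to a fair sign attached to $x$, shows that $G_n\gtrsim n^{-1/2}$. We may therefore assume that $\gamma_n\sqrt n$ exceeds a large universal constant.

Choose $\gamma\in[\gamma_n/2,\gamma_n]$ with $1+\mathrm{fat}_\gamma\ge n\gamma^2$. Set

$$A=108K_0,\qquad P=2A+15,\qquad L=\lceil A/\gamma\rceil,\qquad k=\lfloor\kappa_0^2n/L^2\rfloor,$$

where $\kappa_0$ satisfies $2PK_0\kappa_0^3\le1$. Then $2\le k\le\mathrm{fat}_\gamma$, $\kappa\le\kappa_0$ and $\rho\gtrsim\gamma$.

Take $k$ shattered quadruples $q_i=(x_i^0,x_i^1,y_i^0,y_i^1)$. Consider the vectors $(\Delta c(q_i))_i$ of the $2^k$ witnessing costs. By comparing the witnesses for $\sigma=\mathrm{sign}(z)$ and $-\sigma$, we see that their symmetric convex hull has support function at least $\gamma\|z\|_1$ at every $z\in\mathbb R^k$. It therefore contains $[-\gamma,\gamma]^k$. So for every $\sigma$ there is $c_\sigma\in\mathcal C$ with $\Delta c_\sigma(q_i)=\sigma_i\gamma$ for all $i$.

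Use the spider measures $(\mu_0,\nu)$, with $v$ and $w$ as side information. Place the point $x_i^{s\bmod2}$ at $v_{i,s}$ and the point $y_i^{s\bmod2}$ at $w_{i,s}$, for $s\ge1$. Place arbitrary points at the root and the loops. Let $\tilde c=\mathbf 1\{v\not\sim w\}$.

Incident pairs form a tree, so there are unique $f,h$ with $f(o)=0$ and $f(v)+h(w)=c_\sigma(v,w)$ on incident pairs. For $1\le s\le L-2$,

$$f(v_{i,s+2})-f(v_{i,s})=\Delta c_\sigma(q_i)=\sigma_i\gamma .$$

Moreover $|f(v_{i,1})|\le2$ and $|f(v_{i,2})|\le4$. It follows that

$$f=\tfrac\gamma4f_\sigma+f',\qquad h=\tfrac\gamma4h_\sigma+h',\qquad|f'|,|h'|\le7 .$$

On each leg, $f'$ and $h'$ depend only on the parity of $s$, with the root and the loop treated separately. Each is thus constant on the cells of a partition with at most $3k$ cells, independent of $\sigma$. Their empirical fluctuations, maximized over $\sigma$, have total mean at most $14\sqrt{3k/n}\le25\rho$.

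Since $|f|,|h|\le A+7$, the function $P\tilde c+c_\sigma-f-h$ vanishes on incident pairs and lies in $[0,2P]$ elsewhere. Consider the cost $\tilde c+c_\sigma/P$, and note that $c_\sigma/P\in\mathcal C$. If some matching has non-incident fraction $D$, then

$$P\,(W-\widehat W)\ge\int f\,d(\mu_0-\hat\mu)+\int h\,d(\nu-\hat\nu)-2PD .$$

Choose $\sigma$ as the maximizer in Lemma 2.4(b), and the matching from Lemma 2.4(a). The right side then has mean at least $27\rho-25\rho-\rho=\rho$. Since $W\le\overline W$, we obtain $G_n\ge\rho/P\gtrsim\gamma_n$. $\square$

### B.3 Proof of Corollary 3.3

If $k$ quadruples are shattered at scale $\gamma$, averaging over uniform signs gives

$$k\gamma\le\mathbb E\Big\|\sum_{i}\sigma_i(y_i-y_i')(x_i-x_i')^\top\Big\|_{\mathrm{dual}} .$$

In the Euclidean setting the dual norm is at most the Frobenius norm, so the right side is at most $4\sqrt k$. In the other settings it is a maximum over $d^2$ entries or $d$ column norms. Each has mean $O(\sqrt k)$ and sub-Gaussian deviations $O(\sqrt k)$, so the right side is $O(\sqrt{k\log d})$.

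Hence $\gamma_n\lesssim(\log d/n)^{1/4}$. The same bounds and symmetrization give $S_n\lesssim\min(1,\sqrt{\log d/n})$. Neither bound has a factor $\log d$ in the Euclidean setting.

Conversely, let $k\le\min(d,\gamma^{-2})$ be a power of two. Take $x_i=e_1$ and $x_i'=y_i'=0$. Let $y_i=e_i$, except in the $\ell_1$ setting, where $y_i$ is the $i$th row of a Hadamard matrix of order $k$. The matrix

$$M=-\gamma\sum_i\sigma_i\,y_ie_1^\top/\|y_i\|_2^2$$

has norm at most $\gamma\sqrt k\le1$ and cross-differences $\sigma_i\gamma$. Thus $\mathrm{fat}_\gamma\ge\frac12\min(d,\gamma^{-2})$ and $\gamma_n\ge\frac12n^{-1/4}$. Apply Theorem 3.2. $\square$

### B.4 Proof of Theorem 3.4

**Upper bound.** We may assume $\delta_n\le1$. Fix a grid of $4n^2$ pairs and $M\in\mathcal B$. By Hoeffding's inequality, the $m$-rounding of $M$ changes the cost at a given pair by more than $\delta_n$ with probability at most $2e^{-m\delta_n^2/2}$.

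For $m=\lceil2\log(9n^2)/\delta_n^2\rceil$, some rounding is therefore accurate on the whole grid. Lemma B.1 with $N=(2d^2+1)^m$ gives the bound in expectation. By McDiarmid's inequality, the supremum exceeds its mean by $2n^{-1/4}$ with probability at most $e^{-\sqrt n}$.

**Lower bound: parameters.** Set

$$t=\lfloor\tfrac18\log_2d\rfloor,\qquad b=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad L=\big\lfloor(\kappa_0^2n/(tb))^{1/4}\big\rfloor,\qquad k=L^2tb .$$

For large $n$ we have $\kappa_0/2\le\kappa\le\kappa_0$, $\rho\asymp\delta_n$ and $L\ge n^{1/9}$. In particular $2^b/L\to0$. Index the legs by pairs $(a,l)$, with an *address* $a\in\mathcal A=[L^2]\times[t]$ and $l\in[b]$.

**A dictionary of addresses.** We claim that there is a set $\Psi\subset\{\pm1\}^{\mathcal A}$ of size $O(L^22^t)$ such that every element of $[-1,1]^{\mathcal A}$ is a linear combination of $\Psi$ with coefficients of $\ell_1$ norm at most $32L$.

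For $z\in\mathbb R^{L^2}$ and a uniform sign vector $\phi$, the Paley–Zygmund inequality gives $\mathbb P(\langle\phi,z\rangle\ge\|z\|_2/2)\ge3/32$. Half-spaces have VC dimension $L^2+1$. By the Vapnik–Chervonenkis theorem, some list of $O(L^2)$ sign vectors gives each of these half-spaces frequency at least $1/16$. The average of $|\langle\phi,z\rangle|$ over this list is then at least $\|z\|_2/32\ge\|z\|_1/(32L)$.

Let $\Psi$ consist of the products $\phi\otimes\tau$, with $\phi$ in the list and $\tau\in\{\pm1\}^t$. For $z\in\mathbb R^{\mathcal A}$ with columns $z_1,\dots,z_t$,

$$\max_{\psi\in\Psi}\langle\psi,z\rangle=\max_\phi\sum_j|\langle\phi,z_j\rangle|\ge\frac{\|z\|_1}{32L}.$$

The claim follows by separation.

**The costs.** Let $x=(v,u)$ and $y=(w,u')$, where $v\sim\mu_0$, $w\sim\nu$, and the colors $u,u'\in\{\pm1\}^b$ are independent and uniform. For $\sigma\in\{\pm1\}^k$, write $\sigma_a=(\sigma_{(a,l)})_{l\le b}$. When $w$ is on leg $(a,l)$, set

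$$c_\sigma(x,y)=5\cdot\mathbf 1\{v\not\sim w\}+\frac1L\,u_lu_l'\,\omega(v)\omega(w)+\frac2L\,\mathbf 1\{uu'\ne\sigma_a\}.$$

We check that these are linear costs in fixed features. Assign the vertices to distinct columns of a Hadamard matrix of order $N\le2(kL+1)$, and let $\chi$ range over its rows. For $S\subset[b]$ write $u_S=\prod_{l\in S}u_l$. Then

$$\mathbf 1\{v\sim w\}=\frac2N\sum_\chi\chi(v)\cdot\frac12\sum_{v'\sim w}\chi(v'),\qquad\mathbf 1\{uu'=\sigma_a\}=2^{-b}\sum_Su_S\,u_S'\,(\sigma_a)_S .$$

Expand each function $a\mapsto(\sigma_a)_S$ in the dictionary $\Psi$. We need the following features, together with a constant on each side:

- for $x$: $\chi(v)$, $\ u_l\,\omega(v)$ and $u_S$;
- for $y$: $\frac12\sum_{v'\sim w}\chi(v')$, $\ \mathbf 1\{l(w)=l\}u_l'\,\omega(w)$ and $u'_S\,\psi(a(w))$.

They lie in $[-1,1]$ and do not depend on $\sigma$. Their number is $O(kL+2^bL^22^t)$. This is at most $d$ for large $n$, since $kL\le n/L$ and $2^bL^22^t\le n^{3/5}d^{1/8}$. In these features $c_\sigma=c_M$, with

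$$\|M\|_1\le15+\frac bL+\frac2L(1+32L)\le82 .$$

**The gap.** Give leg $(a,l)$ the target $\sigma_a$. By (2), the function $c_\sigma-(f_\sigma+h_\sigma)/L$ vanishes on correctly colored incident pairs. It lies in $[0,4/L]$ on miscolored pairs, and in $[0,12]$ on non-incident pairs.

Let $\sigma$ be the maximizer in Lemma 2.4(b). It depends only on the uncolored samples, so Lemma 2.4(a) applies. We obtain

$$\mathbb E\big[W_{c_\sigma}-\widehat W_{c_\sigma}\big]\ge\frac\rho{K_0}-12K_0\kappa^3\rho-8\rho\sqrt{2^b/L}.$$

For small $\kappa_0$ and large $n$ this is at least $\rho/(2K_0)$. Dividing the costs by $82$ finishes the proof. $\square$

## C Appendix for Section 4

### C.1 Proof of Theorem 4.1(ii)

There is no fused cost here, so the objective itself must enforce incidence. We first use features bounded by $15$ and the penalty level $10$. Denote the resulting regularizer and objectives by $R^\circ$, $J^\circ$ and $\overline J^\circ$. We rescale in the last step.

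**Step 1: the instance.** Set

$$t=2\lfloor\tfrac14\log_2d\rfloor,\qquad L=\big\lfloor(\kappa_0^2n/t)^{1/3}\big\rfloor,\qquad k=Lt,\qquad r=\lceil100\log n\rceil,$$

$$\eta=\frac1{4(r+2)},\qquad\zeta=\frac1{8L},\qquad\gamma=\frac1{768L}.$$

For large $n$ we have $\kappa_0/2\le\kappa\le\kappa_0$, $\rho\asymp(\log d/n)^{1/3}$, $L\ge n^{1/7}$ and $\gamma\le\zeta\le\eta$. Index the legs by $(a,l)\in[L]\times[t]$. Take $\mathcal T$, $\sigma^\star\in\mathcal T^L$ and $\theta=\kappa\sigma^\star/4$ from Lemma 2.4(c).

Choose a word $\xi(v)\in\{\pm1\}^r$ for each vertex, and let $\bar\xi(w)$ be the average of $\xi$ over the endpoints of $w$. We require the following property.

> For every $w$, and every $\xi'$ that is either the all-ones word or the word of a vertex not incident to $w$, at least $r/8$ coordinates satisfy $\bar\xi_j(w)=-\xi'_j$.

Uniformly random words have this property with positive probability. Indeed, each coordinate succeeds with probability at least $1/4$, so each of at most $n^2$ conditions fails with probability at most $e^{-r/32}$.

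With probability $1/2$, a source or target point is an *anchor*, uniform on $[0,\frac12]$. Otherwise, a source point is $(v,u)$ with $v\sim\mu_\theta$, and a target point is $(w,u')$ with $w\sim\nu$. The colors $u,u'$ are independent fair signs.

Source features are indexed by $j\in\{0,\dots,r+1\}$. Each target feature $q$ has a partner $j(q)$ and a weight $m_q$:

| Role | $q$ | $j(q)$ | $\phi_{j(q)}(v,u)$ | $\psi_q(w,u')$ | $m_q$ |
|---|---|---|---|---|---|
| incidence | $j\in[r]$ | $j$ | $\xi_j(v)$ | $\bar\xi_j(w)$ | $\eta$ |
| amplifier | $r+1$ | $r+1$ | $u\,\omega(v)$ | $(\gamma/\eta)\,u'\omega(w)$ | $\eta$ |
| selector | $(a,\tau)\in[L]\times\mathcal T$ | $0$ | $u$ | $\mathbf 1\{a(w)=a\}\,\tau_{l(w)}u'$ | $\zeta$ |

On anchors set $\phi_j=1$ and $\psi_q=0$. Let $p_j=\frac14+j\eta\in[\frac14,\frac12]$, and let $E_j$ be the anchor interval $[0,p_j]$, which has probability $p_j$. The features are

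$$x_j=\phi_j+p_j^{-1/2}\mathbf 1_{E_j},\qquad y_q=\psi_q+A_q\mathbf 1_{E_{j(q)}},$$

where $A_q$ is defined by

$$\int|\psi_q|\,d\beta+A_q\big(p_{j(q)}+\sqrt{p_{j(q)}}\big)=10+m_q .$$

Then $7\le A_q\le15$, $|x_j|\le3$ and $|y_q|\le15$. The feature maps do not depend on $\theta$.

**Step 2: only partner entries matter.** Fix a coupling $\pi$, write $C=C(\pi)$, and put

$$\ell_q=\int\big(|\psi_q|-\phi_{j(q)}\psi_q\big)\,d\pi\ge0 .$$

We claim that

$$|C_{qj}|\le10\quad(j\ne j(q)),\qquad-10\le C_{q,j(q)}\le10+m_q-\ell_q,\tag{5}$$

and that the last inequality is an equality when $\pi$ is the identity on anchors.

Write $p=p_{j(q)}$ and $A=A_q$. We have $|x_j|=1+p_j^{-1/2}\mathbf 1_{E_j}$ and $|y_q|\le1+(A-1)\mathbf 1_{E_{j(q)}}$. Hence

$$|C_{qj}|\le\int|y_q|\,d\beta+\Theta(p_j),\qquad\Theta(z)=\sqrt z+(A-1)\frac{\min(z,p)}{\sqrt z}.$$

On $[\frac14,\frac12]$, the function $\Theta$ has slope at least $1$ to the left of $p$ and at most $-1$ to the right, because $A\ge7$. Also $\int|y_q|\,d\beta+\Theta(p)=10+m_q$. For $j\ne j(q)$ we have $|p_j-p|\ge\eta\ge m_q$, which gives the first bound in (5).

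For $j=j(q)$,

$$C_{qj}=\int\phi_j\psi_q\,d\pi+A\int\phi_j(x)\mathbf 1_{E_j}(y)\,d\pi+p^{-1/2}\int\mathbf 1_{E_j}(x)\,y_q\,d\pi .$$

The first term equals $\int|\psi_q|\,d\beta-\ell_q$. The other two are at most $Ap$ and $A\sqrt p$, with equality for the identity on anchors. Finally, $y_q\ge-1$ gives $C_{qj}\ge-\int|y_q|\,d\beta-\sqrt p\ge-10$. This proves (5).

**Step 3: a bound for every transform.** Fix any $M$ and put $z_q=(M_{q,j(q)})_+$. By (5),

$$\langle M,C\rangle-R^\circ(M)\le\sum_q\Big[z_q(m_q-\ell_q)-\tfrac12z_q^2\Big].\tag{6}$$

Each summand is at most $\frac12(m_q-\ell_q)_+^2\le\frac12m_q^2-\frac12m_q\min(\ell_q,m_q)$.

Define $\sigma=\sigma(M)\in\mathcal T^L$ by letting $\sigma_a$ maximize $\tau\mapsto z_{(a,\tau)}$. Among pairs whose target lies on the spider, define:

- $D$, the $\pi$-mass of those whose source is an anchor or a non-incident vertex;
- $D'$, the $\pi$-mass of those with $\phi_0u'\ne\sigma_{i(w)}$;
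- $I$, the $\pi$-integral of $\phi_{r+1}u'\omega(w)$, so that $|I|\le1/4$.

We bound the three kinds of terms in (6).

*Incidence.* We have $\ell_j=2\pi(\psi_j=-\phi_j)\le2D$. The property of $\xi$ gives $\sum_{j\le r}\ell_j\ge rD/4$. Hence $\sum_{j\le r}\min(\ell_j,\eta)\ge\frac r4\min(D,\eta/2)$. Since $r\eta\ge1/8$, these terms sum to at most

$$\tfrac12r\eta^2-\tfrac1{64}\min(D,\eta/2).$$

*Selectors.* Fix $a$. Each leg has $\beta$-mass $1/(2k)$, so $\ell_{(a,\tau)}\le1/L=8\zeta$. Distinct words $\tau,\tau'$ differ on at least $t/4$ legs, so $\ell_{(a,\tau)}+\ell_{(a,\tau')}\ge2\zeta$. At most one word therefore has $\ell_{(a,\tau)}<\zeta$, and every other word contributes at most $-\frac12z_{(a,\tau)}^2$.

If the exceptional word is $\sigma_a$, the total for $a$ is at most $\frac12\zeta^2-\frac12\zeta\ell_{(a,\sigma_a)}$. Otherwise, since $z_{(a,\sigma_a)}$ is maximal, the total is at most $\max_z(z\zeta-z^2)=\zeta^2/4$. In both cases it is at most $\frac12\zeta^2-\frac1{32}\zeta\ell_{(a,\sigma_a)}$. Since $\sum_a\ell_{(a,\sigma_a)}=2D'$, the selectors sum to at most

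$$\tfrac12L\zeta^2-2\gamma D'.$$

*Amplifier.* Here $\ell_{r+1}=(\gamma/\eta)(\frac14-I)$. This term is at most

$$\tfrac12\eta^2-\gamma(\tfrac14-I)+\gamma^2/\eta^2 .$$

Put $\Lambda(\sigma)=\langle\sigma,\theta\rangle/(4k)\in[-\frac18,\frac18]$, and extend $f_\sigma,h_\sigma$ by zero to anchors. The integrand of $I$, extended by zero, equals $f_\sigma+h_\sigma$ on pairs of anchors and on incident pairs with $uu'=\sigma_{i(w)}$. It exceeds $f_\sigma+h_\sigma$ by at most $2$ on other incident pairs. It exceeds it by at most $5L$ on the remaining pairs, whose mass is at most $2D$ because anchors have mass $1/2$ on both sides. By (3),

$$I\le\Lambda(\sigma)+2D'+10LD .$$

It follows that

$$\gamma I-2\gamma D'-\tfrac1{64}\min(D,\eta/2)\le\gamma\Lambda(\sigma).$$

For $D\le\eta/2$ this uses $10L\gamma\le1/64$. For $D>\eta/2$ it uses $I-\Lambda(\sigma)\le1$ and $\gamma\le\eta/128$, which holds for large $n$.

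Let $V=\frac12(r+1)\eta^2+\frac12L\zeta^2-\gamma/4$, and note that $\gamma^2/\eta^2=o(\rho)$. Maximizing (6) over $\pi$ gives

$$-J^\circ(M)\le V+\gamma\Lambda(\sigma(M))+o(\rho)\qquad\text{for every }M.\tag{7}$$

**Step 4: the comparator.** Let $M^\star$ have entry $m_q$ at position $(q,j(q))$ for the incidence features, the amplifier, and the selectors $(a,\sigma^\star_a)$. Its other entries are zero. Its $\ell_1$ norm $B=(r+1)\eta+\frac18\in[\frac18,\frac38]$ does not depend on $\sigma^\star$.

Let $\pi^\star$ be the identity on anchors, and on the spider let it follow $\pi_\theta$ with $uu'=\sigma^\star_{i(w)}$. For this coupling, $\ell_q=0$ for the incidence features and the active selectors, and $I=\Lambda(\sigma^\star)$. The equality case of (5) gives

$$\langle M^\star,C(\pi^\star)\rangle-R^\circ(M^\star)=V+\gamma\Lambda(\sigma^\star).$$

The points $p_j$ cut the anchors into at most $r+3$ cells. Call a pair *good* if it consists of two anchors in the same cell, or is incident with $uu'=\sigma^\star_{i(w)}$. On good pairs,

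$$\langle M^\star x,y\rangle=F(x)+G(y).$$

On the spider, $F=\gamma f_{\sigma^\star}$ and $G=\gamma h_{\sigma^\star}+\zeta+\eta\sum_{j\le r}|\psi_j|$. On anchors, $F=0$ and $G$ is constant on cells. Both sides are bounded by a universal constant, and they differ by at most $1/L$ on miscolored pairs. The coupling $\pi^\star$ charges only good pairs.

Now match two samples as follows. Let $N$ be the smaller of their numbers of spider points. Match the first $N$ spider points on each side by Lemma 2.4(a), with $b=1$. Match anchors within cells as far as possible, and match the leftover points arbitrarily.

We have $N\ge n/4$ except with probability at most $2e^{-n/8}$, and then the lemma applies with $\rho$ and $\kappa$ at most doubled. The expected leftover fraction is at most $\sqrt{(r+4)/n}=o(\rho)$. Miscolored pairs cost $O(\kappa L^{-3/2})=o(\rho)$. The empirical means of $F$ and $G$ are unbiased. Therefore

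$$-\overline J^\circ(M^\star)\ge V+\gamma\Lambda(\sigma^\star)-O(\kappa^3\rho)-o(\rho),\tag{8}$$

where the constant in $O(\cdot)$ does not depend on $\kappa_0$.

**Step 5: information.** We have $\Lambda(\sigma^\star)-\Lambda(\sigma)=\kappa\,\mathrm{Ham}(\sigma,\sigma^\star)/(8k)$. The data can be simulated from $n$ draws of $\mu_\theta$, so Lemma 2.4(c) applies to $\sigma(\widehat M)$. Combine (7) and (8) and average over $\sigma^\star$. Every estimator satisfies

$$\mathbb E\big[J^\circ(\widehat M)-\overline J^\circ(M^\star)\big]\ge\frac{\gamma\kappa}{64}-O(\kappa^3\rho)-o(\rho)\gtrsim\rho,\tag{9}$$

because $\gamma\kappa=\rho/768$ and $\kappa_0$ is small.

**Step 6: normalization.** Let $Q=\lceil45/B\rceil\le360$ and $\vartheta=1/(QB)\in[\frac1{46},\frac1{45}]$. Use $Q$ copies of $15\vartheta x$ as source features and $y/15$ as target features. They lie in $[-1,1]$. Their numbers are $Q(r+2)$ and at most $r+1+L2^{t/2}$, both below $d$ for large $n$. Entries of a transform on the padded coordinates only increase the objective, so we may set them to zero.

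Put $\lambda_1=10\vartheta>1/5$. For $M=[M_1,\dots,M_Q]$ let $\bar M=(Q\vartheta)^{-1}\sum_iM_i$. The cost induced by $M$ is $Q\vartheta^2c_{\bar M}$. By convexity of the regularizer,

$$J_{\lambda_1}(M)\ge Q\vartheta^2J^\circ(\bar M).$$

The matrix $M'=\vartheta[M^\star,\dots,M^\star]$ satisfies $\|M'\|_1=1$ and $\overline J_{\lambda_1}(M')=Q\vartheta^2\overline J^\circ(M^\star)$. For $M\in\mathcal B$ and $\lambda\le\lambda_1$,

$$J_\lambda(M)-\overline J_\lambda(M')=J_{\lambda_1}(M)-\overline J_{\lambda_1}(M')+(\lambda_1-\lambda)(1-\|M\|_1)\ge Q\vartheta^2\big[J^\circ(\bar M)-\overline J^\circ(M^\star)\big].$$

By (9), the claimed bound holds for at least one $\sigma^\star$. $\square$

### C.2 Proof of Theorem 4.2

**Upper bound.** Let $\widehat C=C(\hat\pi)$, and let $\widetilde C$ be the minibatch mean. Since $R$ is 1-strongly convex, its conjugate $R^*$ is 1-smooth, with $\nabla R^*=\mathrm{prox}_{\lambda g}$. This map fixes $0$, so $\|\check M\|_F\le1$.

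Use $\hat\pi$ as a feasible plan for $\check M$. Apply the Fenchel–Young equality to $\check M$ and the Fenchel–Young inequality to $\widehat M$. This gives

$$\widehat J(\check M)-\widehat J(\widehat M)\le R^*(\widehat C)-R^*(\widetilde C)-\langle\nabla R^*(\widetilde C),\widehat C-\widetilde C\rangle\le\tfrac12\|\widehat C-\widetilde C\|_F^2 .$$

The right side has mean at most $1/(2m)$.

The matrix $\check M$ is produced by one of $n^{2m}$ lists of index pairs. Fix such a list. The matrix it produces has Frobenius norm at most $1$, so the total cost is bounded by $2$. Replace the at most $2m$ sample points in the list by fresh copies. This changes the training value of that matrix by at most $8m/n$, and makes the sample independent of the matrix. Lemma 2.2(b) then applies conditionally. Taking the maximum over lists,

$$\mathbb E(\overline J-\widehat J)(\check M)\lesssim\frac mn+\sqrt{\frac{m\log n}n}.$$

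The choice of $m$ proves (i).

**Lower bound.** Let $L=\lfloor(\kappa_0^2n/4)^{1/3}\rfloor$ and $k=4L$. For small $\kappa_0$ and large $n$ we have $k\le d$, $\kappa_0/2\le\kappa\le\kappa_0$ and $\rho\asymp n^{-1/3}$. Take $\theta=\kappa\sigma^\star/4$ from Lemma 2.4(c), with $H=1$.

On the spider $(\mu_\theta,\nu)$, set

$$x=\omega(v)\in\mathbb R,\qquad y=\omega(w)\,e_{i(w)}\in\mathbb R^k,\qquad\tilde c=\mathbf 1\{v\not\sim w\}.$$

Transforms are now vectors in $\mathbb R^k$. Let $M^\star=C(\pi_\theta)=\theta/(2k)$.

Let $\pi$ be a coupling with non-incident mass $D$, and write $C=C(\pi)$. Applying (2) and (3) for every $\sigma$ gives $\|C-M^\star\|_1\le5LD$. Since $\|C\|_\infty\le1/(2k)$, we get $\langle C,C-M^\star\rangle\le D$. Using $\|M-C\|^2\ge\frac12\|M-M^\star\|^2-\|C-M^\star\|^2$,

$$D-\langle M,C\rangle+\tfrac12\|M\|^2\ \ge\ D-\langle C,C-M^\star\rangle-\tfrac12\|M^\star\|^2+\tfrac14\|M-M^\star\|^2 .$$

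Hence $J(M)\ge-\frac12\|M^\star\|^2+\frac14\|M-M^\star\|^2$.

On incident pairs, $\tilde c+c_{M^\star}=-\frac\kappa{8k}(f_{\sigma^\star}+h_{\sigma^\star})$. Elsewhere the two sides differ by at most $2$. By (3) and Lemma 2.4(a),

$$\overline J(M^\star)\le-\tfrac12\|M^\star\|^2+2K_0\kappa^3\rho .$$

Given $\widehat M$, choose $\hat\sigma\in\mathcal T$ so that $\kappa\hat\sigma/(8k)$ is nearest to $\widehat M$. Then $\|\widehat M-M^\star\|^2\ge(\kappa/8k)^2\,\mathrm{Ham}(\hat\sigma,\sigma^\star)$. By Lemma 2.4(c), its mean is at least $\kappa^2/(512k)=\kappa\rho/2048$. Averaging over $\sigma^\star$,

$$\mathbb E\big[J(\widehat M)-\overline J(M^\star)\big]\ge\frac{\kappa\rho}{8192}-2K_0\kappa^3\rho\gtrsim n^{-1/3}$$

for small $\kappa_0$. $\square$

## D Appendix for Section 5

We use Theorem 2 of Chizat et al. (2020). For measures supported in a set of diameter $1$ in $\mathbb R^r$, it bounds the expected error of the empirical squared 2-Wasserstein distance by a constant depending on $r$ times $\varphi_r(n)$.

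The costs $-\langle\xi,\xi'\rangle$ and $\frac12\|\xi-\xi'\|^2$ differ by marginal terms, whose empirical means are unbiased. Hence

$$\overline W_c-W_c\le\mathsf K_r\varphi_r(n)\quad\text{whenever }c(x,y)=-\langle\xi(x),\xi'(y)\rangle\text{ with }\xi,\xi'\text{ valued in }[-1,1]^r.\tag{10}$$

### D.1 Proof of Proposition 5.1

Let $M\neq0$ have rank $r$. Its range, with the $\ell_1$ norm, has an Auerbach basis: unit vectors $u_1,\dots,u_r$ whose coordinate functionals have norm one. Since $\|Mx\|_1\le\|M\|_1$, we can write $Mx=\|M\|_1\sum_l\xi_l(x)u_l$ with $|\xi_l|\le1$. Also $|\langle u_l,y\rangle|\le1$. By (10) and homogeneity,

$$0\le\overline W_M-W_M\le\mathsf K_r\varphi_r(n)\|M\|_1.\tag{11}$$

Padding with zeros extends this to matrices of rank at most $r$.

On the event of Theorem 3.4, homogeneity gives $|\widehat W_M-\overline W_M|\le\delta\|M\|_1$ for all $M$. For any $M$ of rank at most $r$,

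$$J_\lambda(\widehat M)\le\widehat J_{\lambda+\delta}(\widehat M)\le\widehat J_{\lambda+\delta}(M)\le J_\lambda(M)+\big(2\delta+\mathsf K_r\varphi_r(n)\big)\|M\|_1 .\qquad\square$$

### D.2 Proof of Proposition 5.2

Work on the same event. Let $\widehat M$ minimize $\widehat J_\lambda$, with optimal plan $\hat\pi$. Then $\widehat M$ is the soft-thresholding of $\widehat C=C(\hat\pi)$ at level $\lambda$. By (11),

$$\Phi_\lambda(\widehat C)=-\widehat J_\lambda(\widehat M)\ge-\widehat J_\lambda(M^\star)\ge-J_\lambda(M^\star)-\eta .$$

Corollary 3.5 gives a population coupling $\pi$ with $\|C(\pi)-\widehat C\|_\infty\le\eta$. Hence $\Phi_{\lambda-\eta}(C(\pi))\ge\Phi_\lambda(\widehat C)$, and the margin condition applies to $\pi$. It follows that $|\widehat C_{ij}|>\lambda$ exactly on $S$. $\square$

### D.3 Proof of Proposition 5.3

A population minimizer has the form $M^\star=\mathrm{prox}_{\lambda g}(C(\pi))$, where $\|C(\pi)\|_F\le1$. At most $\lambda^{-2}$ entries, column norms or singular values of $C(\pi)$ exceed $\lambda$ in absolute value. Thus $\mathrm{rk}\,M^\star\le r$ and $\|M^\star\|_F\le1$.

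A singular value decomposition puts $c_{M^\star}$ in the form (10). Therefore

$$\mathbb E\min\widehat J\le\overline J(M^\star)\le\min J+\mathsf K_r\varphi_r(n).$$

Theorem 4.2(i) and Lemma 2.2(c) give

$$\min J\le\mathbb EJ(\check M)\le\mathbb E\min\widehat J+O\big((\log n/n)^{1/3}\big).$$

These two displays bound both $\mathbb EJ(\check M)-\min J$ and $|\mathbb E\min\widehat J-\min J|$.

Finally, $\min\widehat J$ is always attained in the Frobenius unit ball. Replacing one sample point therefore changes it by at most $2/n$, so its mean absolute deviation from its expectation is $O(n^{-1/2})$. $\square$
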